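\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\coloneqq}
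\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Talagrand's inequality for non-irreducible Markov chains]{Talagrand's convex distance inequality for non-irreducible Markov chains under an approximate coupling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove Talagrand's convex distance inequality for Markov chains on a Polish space with a bounded metric, under a coupling condition that does not require two copies of the chain to meet, or even to converge to each other almost surely. The constant depends neither on the length of the trajectory nor on the initial law. Up to a logarithmic weight, the condition is necessary for the transport form of the inequality. For chains that are non-expansive in the $\mathrm{L}^1$-Wasserstein distance, the inequality holds if the distance to equilibrium is uniformly $O(t^{-a})$ with $a>1$, or with $a>1/2$ when the state space has finite box dimension. Both exponents are optimal. The results apply to random walks with densely generating steps on compact connected semisimple Lie groups, to ergodic toral automorphisms with Haar measure, and to geodesic flows of compact negatively curved manifolds with Liouville measure.
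\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Let $\xi=(\xi_0,\dots,\xi_{n-1})$ have independent coordinates with values in $[0,1]$. By Hoeffding's inequality, $\langle c,\xi\rangle$ has Gaussian tails for every unit vector $c$, with constants that do not depend on $n$. M.~Talagrand \cite{Tal} discovered that linearity is not needed. His convex distance inequality implies that
$$\PP\bigl(|\Phi(\xi)-\operatorname{med}\Phi(\xi)|>u\bigr)\le 4e^{-u^2/4}$$
for every convex $\Phi\colon\R^n\to\R$ that is $1$-Lipschitz in the Euclidean norm. This is much stronger than McDiarmid's bounded differences inequality. For example, it shows that the operator norm of an $N\times N$ matrix with such entries has fluctuations $O(1)$, where bounded differences give $O(N)$.

Marton \cite{Mar} and Samson \cite{Sam} extended Talagrand's inequality to Markov chains that converge uniformly in total variation. Such chains are irreducible, and many natural chains are not. A random walk on $\mathrm{SU}(2)$ with finitely many possible steps lives on a countable set, so its law is singular to Haar measure at all times. Sandri\'c and \v Sebek \cite{SS} showed that Hoeffding's inequality survives the loss of irreducibility. It holds for sums $\sum_t f(X_t)$ with $f$ bounded and Lipschitz, provided the Wasserstein distance to equilibrium is uniformly summable. Their proof uses the Poisson equation and is specific to sums.

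Here we obtain the full convex distance inequality without irreducibility. We assume either that two copies of the chain can be kept close on average, or that the chain is non-expansive and converges at a sufficient polynomial rate. In the second setting we determine the critical rates.

\section{Main results}\label{S2}

Let $\Sp$ be a Polish space and let $\dd\le1$ be a metric generating its topology. Any bounded metric can be rescaled to this form, and we do so silently in the examples. Let $\{X_t\}_{t\in\ZZ_+}$ be a time-homogeneous Markov chain on $\Sp$ with transition function $\cP^t(x,\cdot)$. We write $\PP^n_\nu$ for the law of $(X_0,\dots,X_{n-1})$ when $X_0$ has law $\nu$, and $\PP_x^n$ when $\nu=\delta_x$. The $\mathrm{L}^1$-Wasserstein distance on $\Sp$ is denoted by $\W$, relative entropy by $H(\cdot\,|\,\cdot)$, and the Euclidean norm by $|\cdot|$.

For $\bx,\by\in\Sp^n$ put $\bd(\bx,\by)\df(\dd(x_t,y_t))_{0\le t<n}$. The \emph{convex distance} from $\bx$ to $A\subseteq\Sp^n$ is
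$$\dd_T(\bx,A)\df\sup_{c\in\R_+^n,\ |c|\le1}\ \inf_{\by\in A}\ \langle c,\bd(\bx,\by)\rangle .$$
For the discrete metric this is Talagrand's definition. The \emph{displacement} of a coupling $(\bX,\bY)$ of two laws on $\Sp^n$ is the random vector
$$w=(w_t)_{0\le t<n}\df\EE\bigl[\bd(\bX,\bY)\,\big|\,\bX\bigr],$$
and its \emph{cost} is $\EE|w|^2$. Following Marton, let $\T(\mu,\mu')$ be the least cost of a coupling with $\bX\sim\mu$ and $\bY\sim\mu'$. The inequality we prove is
\begin{equation}\label{eq:T}
\max\bigl\{\T(\PP_\nu^n,Q),\,\T(Q,\PP_\nu^n)\bigr\}\le K\,H(Q\,|\,\PP_\nu^n)\qquad\text{for all } n,\ \nu \text{ and } Q.
\end{equation}
It has two standard consequences, whose proofs we recall in Section~\ref{S4}. The first is the convex distance inequality: for Borel $A\subseteq\Sp^n$ and $u>0$,
\begin{equation}\label{eq:CD}
\PP_\nu^n(A)\;\PP_\nu^n\bigl(\dd_T(\cdot,A)\ge u\bigr)\le e^{-u^2/(2K)}.
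\end{equation}
For the second, let $\mathcal C_n$ be the class of functions $F\colon\Sp^n\to\R$ such that for every $\bx$ there is $c\in\R_+^n$ with $|c|\le1$ and $F(\bx)-F(\by)\le\langle c,\bd(\bx,\by)\rangle$ for all $\by$. Then
\begin{equation}\label{eq:DEV}
\PP_\nu^n\bigl(|F-\PP_\nu^n(F)|\ge u\bigr)\le2e^{-u^2/K},\qquad F\in\mathcal C_n.
\end{equation}
When $c$ does not depend on $\bx$, this gives the inequalities of Hoeffding and McDiarmid. The class $\mathcal C_n$ also contains $\Phi(f_0(x_0),\dots,f_{n-1}(x_{n-1}))$ whenever the $f_t$ are $1$-Lipschitz and $\Phi$ is convex and $1$-Lipschitz.

Our first result uses two coupling coefficients. For $p\ge0$ let
$$\Gamma_p\df\sup_{n\ge1}\ \sup_{x,y\in\Sp}\ \inf\ \sum_{t<n}\log^p(t+2)\,\EE[w_t^2],$$
where the infimum is over couplings of $\PP_x^n$ and $\PP_y^n$. For an integer $g\ge2$ let
$$\beta(g)\df\sup_{x,y\in\Sp}\T\bigl(\mathrm{Law}_x(X_t\colon g\le t<g^3),\ \mathrm{Law}_y(X_t\colon g\le t<g^3)\bigr).$$
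By Jensen's inequality, $\beta(g)\le\Gamma_p\log^{-p}g$.

\begin{theorem}\label{TM1}
Assume that $\beta(g)=O(\log^{-p}g)$ for some $p>4$. This is the case if $\Gamma_p<\infty$ for some $p>4$. Then \eqref{eq:T}, \eqref{eq:CD} and \eqref{eq:DEV} hold with a finite constant $K$. Conversely, \eqref{eq:T} implies $\Gamma_0\le3K$.
\end{theorem}

Thus the sufficient condition and the necessary one differ by a logarithmic weight. We do not know the optimal value of $p$.

Call the chain \emph{non-expansive} if $\W(\cP(x,\cdot),\cP(y,\cdot))\le\dd(x,y)$ for all $x,y\in\Sp$. For such chains it is enough to look at the marginals.

\begin{theorem}\label{TM2}
Assume that the chain is non-expansive and has an invariant probability measure $\pi$ with
$$r(t)\df\sup_{x\in\Sp}\W\bigl(\cP^t(x,\cdot),\pi\bigr)=O(t^{-a}).$$
Then \eqref{eq:T}, \eqref{eq:CD} and \eqref{eq:DEV} hold with a finite constant $K$ in each of the following cases:
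\begin{itemize}
\item[(i)] $a>1$;
\item[(ii)] $a>1/2$ and $(\Sp,\dd)$ has finite upper box dimension.
\end{itemize}
\end{theorem}

\begin{theorem}\label{TM3}
Neither exponent can be lowered. Inequality \eqref{eq:CD} holds with no constant $K$ independent of $n$ for
\begin{itemize}
\item[(i)] a certain non-expansive chain on a compact metric space with $r(t)=O(t^{-1}\log^{-3/2}t)$, started from $\pi$;
\item[(ii)] a certain non-expansive chain on the circle with $r(t)=O(t^{-1/2})$, started from $(\delta_0+\pi)/2$.
\end{itemize}
\end{theorem}

The hypothesis of \cite{SS} is that $\gamma\df\sup_x\sum_t\W(\cP^t(x,\cdot),\pi)$ is finite. For a non-expansive chain the summands are non-increasing, so $r(t)\le\gamma/(t+1)$. For non-expansive chains in finite dimension, that hypothesis therefore gives Talagrand's inequality. By Theorem~\ref{TM3}(i), in infinite dimension it does not.

\begin{theorem}\label{TM4}
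Equip each of the following spaces with a Riemannian distance.
\begin{itemize}
\item[(i)] A random walk on a compact connected semisimple Lie group satisfies \eqref{eq:T} whenever the support of its step distribution generates a dense subgroup.
\item[(ii)] Let $T$ be an ergodic automorphism of $\R^d/\ZZ^d$ and let $x$ be uniformly distributed. Then the law of $(x,Tx,\dots,T^{n-1}x)$ satisfies \eqref{eq:CD} with $K$ independent of $n$.
\item[(iii)] Let $\{\varphi^t\}$ be a smooth transitive Anosov flow on a compact manifold $M$, and let $\mathfrak m$ be the equilibrium state of a H\"older potential. Assume that for every $N$ there is $C_N$ such that
\begin{equation}\label{eq:MIX}
|\Cov_{\mathfrak m}(f_1,f_2\circ\varphi^t)|\le C_N\,t^{-N}\|f_1\|_{\mathrm{Lip}}\|f_2\|_{\mathrm{Lip}},\qquad t\ge1,
\end{equation}
for all Lipschitz $f_1,f_2$. Then the conclusion of (ii) holds for $T=\varphi^1$ and $x\sim\mathfrak m$.
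\end{itemize}
\end{theorem}

Condition \eqref{eq:MIX} holds for the geodesic flow of every compact connected negatively curved manifold with its Liouville measure \cite{Liv}. It also holds for every topologically mixing $C^\infty$ Anosov flow in dimension three and every H\"older potential \cite{TZ}. Theorems~\ref{TM1} and~\ref{TM2} are proved in Section~\ref{S4}, and Theorems~\ref{TM3} and~\ref{TM4} in Section~\ref{S5}.

\section{Literature review}\label{S3}

Earlier work falls into three groups, according to the class of functions considered.

The first group treats sums. Without irreducibility, Hoeffding's inequality was proved in \cite{SS}, and it was extended to other integral probability metrics in \cite{CGSS}. Joulin and Ollivier \cite{JO} treat strict Wasserstein contractions. For stationary chains, the exponential inequality of Peligrad, Utev and Wu \cite{PUW} applies as soon as $\sum_t r(t)/\sqrt t<\infty$. Theorem~\ref{TM2}(ii) reaches the same exponent $1/2$ for the whole class $\mathcal C_n$, for non-expansive chains in finite dimension.

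The second group treats functions with fixed Lipschitz constants in each coordinate. See Rio \cite{Rio}, Djellout, Guillin and Wu \cite{DGW}, Chazottes, Collet, K\"ulske and Redig \cite{CCKR} and Paulin \cite{Pau}, and for dynamical systems modelled by Young towers, Chazottes and Gou\"ezel \cite{CG}. The uniform coupling criteria in this line of work ask for couplings with $\sum_t\EE[\dd(X_t,Y_t)]<\infty$. Such couplings do not exist for the finitely supported walks of Theorem~\ref{TM4}(i); see Example~\ref{EX1}. The paper \cite{DGW} also proves dimension-free concentration for contractive chains whose kernels satisfy the quadratic transport inequality. That assumption excludes non-degenerate finitely supported kernels.

The third group is closest to this article. Marton \cite{Mar} introduced the cost $\T$ for the discrete metric and proved the convex distance inequality for contracting chains. Samson \cite{Sam} covered uniformly ergodic chains and a class of $\Phi$-mixing processes. Gozlan, Roberto, Samson and Tetali \cite{GRST} developed the general theory of such weak costs, including their duality. The arguments of Marton and Samson make two copies of the chain agree exactly. We know of no earlier convex distance inequality for the singular random walks, the non-hyperbolic automorphisms or the flows in Theorem~\ref{TM4}.

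Our proof keeps Marton's use of the maximal coupling and of the chain rule for entropy. We cut the time interval in two and average over the position of the cut. This device is borrowed from the spectral gap estimates of Bertini, Cancrini and Cesi \cite{BCC}; a dyadic induction also underlies \cite{PUW}. The main new ingredient is Lemma~\ref{LAZY}, which allows the induction to close without losing a constant factor at each scale.

\section{Proofs of Theorems \ref{TM1} and \ref{TM2}}\label{S4}

We write $\|\cdot\|_2$ for the $\mathrm{L}^2$ norm of a random variable or vector, and begin with four standard facts.

First, the cost of a coupling is the supremum of $\EE[2\langle c(\bX),\bd(\bX,\bY)\rangle-|c(\bX)|^2]$ over bounded continuous $c$, so it is lower semicontinuous. Hence optimal couplings exist, and they can be chosen as universally measurable functions of the marginals \cite[Proposition 7.50]{BS}.

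Second, by Jensen's inequality, conditioning on more than $\bX$ can only increase $\EE[w_t^2]$. In particular, deleting coordinates does not increase the cost, and a mixture of couplings costs at most the average of their costs. These two facts also hold for weighted sums of the terms $\EE[w_t^2]$.

Third, gluing two couplings into a Markov triple shows that $\sqrt\T$ satisfies the triangle inequality.

Fourth, if $(\mu,\mu')$ is either $(P,Q)$ or $(Q,P)$, then the maximal coupling of $\mu$ and $\mu'$ satisfies
\begin{equation}\label{eq:MAR}
\EE\bigl[\PP(\bY\ne\bX\,|\,\bX)^2\bigr]\le2H(Q\,|\,P)
\end{equation}
(see \cite{Mar,Sam}). Indeed, put $q=dQ/dP$ and integrate the inequality $(1-q)_+^2+q(1-1/q)_+^2\le2(q\log q-q+1)$ against $P$.

Let $K_n$ be the best constant in \eqref{eq:T} for trajectories of length $n$. By \eqref{eq:MAR}, $K_n\le2n$. The sequence $K_n$ is non-decreasing, because $Q$ can be extended by the kernel $\cP$ without changing the entropy. The triangle inequality gives
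\begin{equation}\label{eq:TWO}
\T(Q,Q')\le2K_n\bigl(H(Q\,|\,\PP_\nu^n)+H(Q'\,|\,\PP_\nu^n)\bigr).
\end{equation}
Taking $\nu=(\delta_x+\delta_y)/2$ we get
\begin{equation}\label{eq:PTS}
\T(\PP_x^n,\PP_y^n)\le4K_n\log2\le3K_n.
\end{equation}

To deduce \eqref{eq:CD} from \eqref{eq:T}, apply \eqref{eq:TWO} to $Q=\PP_\nu^n(\cdot\,|\,\dd_T(\cdot,A)\ge u)$ and $Q'=\PP_\nu^n(\cdot\,|\,A)$. Every coupling of these laws has $|w|\ge\dd_T(\bX,A)\ge u$. To deduce \eqref{eq:DEV}, note that $\mu(F)-\mu'(F)\le\sqrt{\T(\mu,\mu')}$ for $F\in\mathcal C_n$, and let $Q$ be $\PP_\nu^n$ conditioned on either tail of $F$.

An optimal coupling for $\T$ is cheap but may move every point. The maximal coupling moves few points but may be expensive. The next lemma produces one coupling with both advantages.

\begin{lemma}\label{LAZY}
Let $P,Q$ be probability measures on $\Sp^n$, let $(\mu,\mu')$ be $(P,Q)$ or $(Q,P)$, and let $\delta>0$. There is a coupling of $\mu$ and $\mu'$ for which the displacement $w$ and $\alpha\df\PP(\bY\ne\bX\,|\,\bX)$ satisfy
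$$\bigl\|\max\{|w|,\delta\alpha\}\bigr\|_2\le\sqrt{\T(\mu,\mu')}+\delta\sqrt{2H(Q\,|\,P)}.$$
\end{lemma}

\begin{proof}
Denote the right-hand side by $B$. The pairs $(w,\alpha)$ arising from couplings form a convex set of non-negative, uniformly bounded functions in $\mathrm{L}^2(\mu;\R^{n+1})$. The norm in the statement is dual to the norm $\||c|+|e|/\delta\|_2$ on pairs $(c,e)$. For bounded continuous $c\colon\Sp^n\to\R_+^n$ and $e\colon\Sp^n\to\R_+$ put
$$s\df|c|+e/\delta,\qquad \kappa(\bx,\by)\df\langle c(\bx),\bd(\bx,\by)\rangle+e(\bx)\one_{\{\bx\ne\by\}}.$$
The function $\kappa$ is bounded and lower semicontinuous. The norm of $(w,\alpha)$ is the supremum of $\EE[\kappa(\bX,\bY)]$ over such pairs with $\|s\|_{\mathrm{L}^2(\mu)}\le1$, so it attains its minimum on the compact set of couplings. By the Hahn--Banach theorem and the density of bounded continuous functions, it suffices to show that for each such pair $(c,e)$,
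$$\inf\EE[\kappa(\bX,\bY)]\le B\|s\|_{\mathrm{L}^2(\mu)},$$
the infimum being over couplings. By Kantorovich duality \cite[Theorem 5.10]{Vil}, we must prove that
\begin{equation}\label{eq:DUAL}
\mu(u)-\mu'(v)\le B\|s\|_{\mathrm{L}^2(\mu)}
\end{equation}
for all bounded continuous $u,v$ with $u(\bx)-v(\by)\le\kappa(\bx,\by)$.

For $b\in\R_+^n$ let $v_b(\bx)\df\inf_{\by}\{v(\by)+\langle b,\bd(\bx,\by)\rangle\}$, so that $\inf v\le v_b\le v$. Define
$$\bar v\df\max_{b\in\R_+^n}\{v_b-\delta|b|\},\qquad\rho\df\min\{v-\bar v,\ \delta s\}.$$
The maximum may be restricted to a compact set of vectors $b$. It is therefore attained, and $\bar v$ and $\rho$ are bounded and continuous. Also $\rho\ge0$. We claim that for every $\bx$ there is $b\in\R_+^n$ with
\begin{equation}\label{eq:CLAIM}
|b|\le s(\bx)\qquad\text{and}\qquad u(\bx)\le v_b(\bx)-\delta|b|+\rho(\bx).
\end{equation}
If $\rho(\bx)=\delta s(\bx)$, take $b=c(\bx)$ and use $u(\bx)\le v_{c(\bx)}(\bx)+e(\bx)$. Otherwise take a maximizer $b$ in the definition of $\bar v(\bx)$. Then $\delta|b|\le v(\bx)-\bar v(\bx)<\delta s(\bx)$. Since $\kappa$ vanishes on the diagonal, we also have $u(\bx)\le v(\bx)=\bar v(\bx)+\rho(\bx)$. This proves the claim.

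For every $\by$ we have $v_b(\bx)\le v_b(\by)+\langle b,\bd(\bx,\by)\rangle$ and $v_b(\by)-\delta|b|\le\bar v(\by)\le v(\by)-\rho(\by)$. So \eqref{eq:CLAIM} yields
$$u(\bx)-v(\by)\le\langle b,\bd(\bx,\by)\rangle+\rho(\bx)-\rho(\by).$$
Integrate in $\by$ against the conditional law given by an optimal coupling for $\T(\mu,\mu')$. Then use $|b|\le s(\bx)$ and integrate in $\bx$. This gives
$$\mu(u)-\mu'(v)\le\|s\|_{\mathrm{L}^2(\mu)}\sqrt{\T(\mu,\mu')}+\mu(\rho)-\mu'(\rho).$$
We estimate the last difference with the maximal coupling. Since $0\le\rho\le\delta s$, inequality \eqref{eq:MAR} gives
$$\mu(\rho)-\mu'(\rho)\le\delta\,\EE\bigl[s(\bX)\one_{\{\bX\ne\bY\}}\bigr]\le\delta\|s\|_{\mathrm{L}^2(\mu)}\sqrt{2H(Q\,|\,P)}.$$
This proves \eqref{eq:DUAL}.
\end{proof}

For $1\le g\le k$ and a vector $z$ with at most $k$ coordinates, define
$$N_{g,k}(z)\df\frac gk\sum_{t<g}z_t^2+\sum_{t\ge g}z_t^2,\qquad
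\Delta_k\df\min_{1\le g\le k}\ \sup_{x,y\in\Sp}\ \inf\ \EE[N_{g,k}(w)],$$
where the infimum is over couplings of $\PP_x^k$ and $\PP_y^k$.

\begin{proposition}\label{REC}
If $n\ge2$ and $k=\lfloor3n/4\rfloor$, then $K_n^{1/4}\le K_k^{1/4}+2\Delta_k^{1/4}$.
\end{proposition}

\begin{proof}
Fix $P=\PP_\nu^n$ and $Q$ with $H\df H(Q\,|\,P)<\infty$, and let $(\mu,\mu')$ be $(P,Q)$ or $(Q,P)$. Fix $\delta>0$ and put $B\df\sqrt{K_k}+\sqrt2\,\delta$. Let $g$ attain the minimum in $\Delta_k$, and write $N=N_{g,k}$. By mixing couplings and deleting coordinates, any two laws $\PP^l_{\nu_1},\PP^l_{\nu_2}$ with $l\le k$ have a coupling with $\EE[N(w)]\le\Delta_k$. We call it the \emph{repair coupling}, and we take it to be the identity when $\nu_1=\nu_2$.

Let $\mathcal M\df\ZZ\cap[n/4,3n/4]$. Then $\#\mathcal M\ge(n-1)/2\ge n/4$, and $1\le m,n-m\le k$ for $m\in\mathcal M$.

\emph{Step 1: a fixed cut.} Fix $m\in\mathcal M$ and split trajectories as $\bx=(\bx_L,\bx_R)\in\Sp^m\times\Sp^{n-m}$. Let $P_L,Q_L$ be the laws of the left part, and let $P_{\bx_L},Q_{\bx_L}$ be the conditional laws of the right part. By the Markov property, $P_{\bx_L}=\PP^{n-m}_{\cP(x_{m-1},\cdot)}$. The chain rule reads $H=H_L+H_R$, where
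$$H_L\df H(Q_L\,|\,P_L),\qquad H_R\df\int H(Q_{\bx_L}\,|\,P_{\bx_L})\,Q_L(d\bx_L).$$
Lemma~\ref{LAZY} gives a coupling $(\bX_L,\bY_L)$ of the left marginals of $\mu$ and $\mu'$ whose displacement $w_L$ and $\alpha=\PP(\bY_L\ne\bX_L\,|\,\bX_L)$ satisfy
$$\|w_L\|_2\le B\sqrt{H_L},\qquad\|\alpha\|_2\le B\sqrt{H_L}/\delta.$$
Conditionally on $(\bX_L,\bY_L)$, construct a Markov triple $(\bX_R,\bZ,\bY_R)$ as follows.
\begin{itemize}
\item If $(\mu,\mu')=(P,Q)$, then $(\bX_R,\bZ)$ is the repair coupling of $P_{\bX_L}$ and $P_{\bY_L}$, and $(\bZ,\bY_R)$ is optimal for $\T(P_{\bY_L},Q_{\bY_L})$.
\item If $(\mu,\mu')=(Q,P)$, then $(\bX_R,\bZ)$ is optimal for $\T(Q_{\bX_L},P_{\bX_L})$, and $(\bZ,\bY_R)$ is the repair coupling of $P_{\bX_L}$ and $P_{\bY_L}$.
\end{itemize}
In both cases $(\bX,\bY)$ is a coupling of $\mu$ and $\mu'$, and $\bX_R$ is conditionally independent of $\bY_L$ given $\bX_L$. Hence $w_L$ and $\alpha$ do not change when we condition on all of $\bX$.

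Let $w_R$ and $z^m$ be the conditional expectations, given $\bX$, of the distance vectors of the optimal pair and of the repair pair respectively. The displacement $w^m$ of $(\bX,\bY)$ satisfies, coordinatewise,
$$0\le w^m\le(w_L,w_R)+(0,z^m).$$
Jensen's inequality gives $\|w_R\|_2^2\le K_kH_R$, so
\begin{equation}\label{eq:MAIN}
\|(w_L,w_R)\|_2\le B\sqrt H.
\end{equation}

Let $\zeta$ be the displacement of the repair pair, computed conditionally on $(\bX_L,\bY_L)$. Since the triple is Markov, $z^m=\EE[\zeta\,|\,\bX]$. We have $\zeta=0$ on $\{\bX_L=\bY_L\}$, and $\EE[N(\zeta)\,|\,\bX_L,\bY_L]\le\Delta_k$. By the conditional Cauchy--Schwarz inequality, $N(z^m)\le\alpha\,\EE[N(\zeta)\,|\,\bX]$. As $\alpha$ is a function of $\bX_L$, it follows that
\begin{equation}\label{eq:REP}
\EE[N(z^m)]\le\Delta_k\,\EE\bigl[\alpha\one_{\{\bX_L\ne\bY_L\}}\bigr]=\Delta_k\|\alpha\|_2^2\le\Delta_kB^2H/\delta^2.
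\end{equation}

\emph{Step 2: a random cut.} Mix these couplings uniformly over $m\in\mathcal M$. They have the same first marginal, so the displacement of the mixture is the average of the functions $w^m$. The coordinate $t$ of $\sum_m(0,z^m)$ is $\sum_{m\le t}z^m_{t-m}$. This sum has at most $g$ terms with $t-m<g$, and at most $k$ other terms. Applying the Cauchy--Schwarz inequality to each group and summing over $t$, we find
$$\Bigl|\sum_{m\in\mathcal M}(0,z^m)\Bigr|^2\le2k\sum_{m\in\mathcal M}N(z^m).$$
Since $2k/\#\mathcal M\le8$, inequalities \eqref{eq:MAIN} and \eqref{eq:REP} give
$$\sqrt{\T(\mu,\mu')}\le\bigl(\sqrt{K_k}+\sqrt2\,\delta\bigr)\Bigl(1+\frac{\sqrt{8\Delta_k}}{\delta}\Bigr)\sqrt H.$$
The infimum over $\delta>0$ of the constant on the right is $(K_k^{1/4}+2\Delta_k^{1/4})^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TM1}]
For $k\ge2$ take $g=\lceil k^{1/3}\rceil$. Couple the two trajectories optimally on the window $g\le t<g^3$. Then draw the first $g$ coordinates of each, independently, from its conditional law given its own window. This does not change the displacement on the window. Keeping the first $k$ coordinates, we obtain
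$$\Delta_k\le g^2/k+\beta(g)=O(\log^{-p}k).$$
Iterate Proposition~\ref{REC} from $n$ down to $1$. Read from the bottom, the $i$-th length that occurs is at least $(4/3)^i$. Therefore
$$K_n^{1/4}\le C+C\sum_{i\ge1}i^{-p/4}<\infty,$$
with $C$ independent of $n$. The converse is \eqref{eq:PTS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{TM2}]
We bound $\Delta_k$ in terms of $\bar K\df1+K_k$. We first show that
\begin{equation}\label{eq:LOC}
\T(\PP_x^l,\PP_y^l)\le8\sqrt{\bar Kk}\ \dd(x,y),\qquad l\le k.
\end{equation}
Run the Markov coupling that is $\W$-optimal at each step. Under it $\dd(X_t,Y_t)$ is a non-negative supermartingale. Let $\tau$ be the first time it exceeds $\lambda\df\sqrt{\bar K/k}$. Then
$$\PP(\tau<l)\le\dd(x,y)/\lambda,\qquad\sum_{t<l}\EE\bigl[\dd(X_t,Y_t)^2\one_{\{t<\tau\}}\bigr]\le k\lambda\,\dd(x,y).$$
If $\tau<l$, continue from $(X_\tau,Y_\tau)$ with a coupling of cost at most $3K_k$, which exists by \eqref{eq:PTS}. Split the distance vector into its parts before $\tau$ and from $\tau$ on. For the second part, condition also on $(\tau,Y_0,\dots,Y_\tau)$. The total cost is then at most $2k\lambda\dd(x,y)+6K_k\dd(x,y)/\lambda$, which gives \eqref{eq:LOC}.

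Now let $g<k$. Suppose that for all $x,y$ the laws $\PP_x^{g+1}$ and $\PP_y^{g+1}$ have a coupling with
$$\sum_{t<g}\EE[w_t^2]\le h,\qquad\EE[\dd(X_g,Y_g)]\le\eta.$$
Continue it from $(X_g,Y_g)$ by the coupling in \eqref{eq:LOC}. The conditional law of the continuation of $\bX$ depends only on $X_g$, so $w_t$ is unchanged for $t<g$. Hence
\begin{equation}\label{eq:DELTA}
\Delta_k\le gh/k+8\sqrt{\bar Kk}\ \eta.
\end{equation}

In case (i), couple the endpoints $X_g,Y_g$ optimally for $\W$ and the rest arbitrarily. We may take $h=g$ and $\eta=2r(g)$. Choose $g=\lceil k^b\rceil$ with $1/(2a)<b<1/2$.

In case (ii), partition $\Sp$ into Borel sets $B_1,\dots,B_J$ of diameter at most $1/k$, with $\log J=O(\log k)$. Put $p_i=\cP^g(x,B_i)$ and $q_j=\cP^g(y,B_j)$. Draw a pair of points from a $\W$-optimal coupling of $\cP^g(x,\cdot)$ and $\cP^g(y,\cdot)$, and record only the indices $(i,j)$ of their cells. Given $(i,j)$, couple
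$$\PP_x^{g+1}(\cdot\,|\,X_g\in B_i)\qquad\text{and}\qquad\PP_y^{g+1}(\cdot\,|\,X_g\in B_j)$$
optimally for $\T$. By \eqref{eq:TWO} with $\nu=(\delta_x+\delta_y)/2$, this costs at most $2K_k(\log(2/p_i)+\log(2/q_j))$. After averaging over $(i,j)$, we may take $h=4K_k\log(2J)$ and $\eta=2r(g)+2/k$. Choose $g=\lceil k^b\rceil$ with $1/(2a)<b<1$.

In both cases \eqref{eq:DELTA} gives $\Delta_k\le Ck^{-4\varepsilon}(1+K_k)$ for some $\varepsilon>0$ and all large $k$. After enlarging $C$, this holds for all $k$. Proposition~\ref{REC} now yields
$$1+K_n^{1/4}\le(1+C'k^{-\varepsilon})\bigl(1+K_k^{1/4}\bigr),\qquad k=\lfloor3n/4\rfloor.$$
Along the iteration, the product of the factors $1+C'k^{-\varepsilon}$ is bounded independently of $n$. Thus $\sup_nK_n<\infty$.
\end{proof}

\section{Examples}\label{S5}

The examples below prove Theorems~\ref{TM3} and~\ref{TM4}. For the negative statements, we apply \eqref{eq:CD} to sublevel sets of $F\in\mathcal C_n$. This gives $\PP_\nu^n(|F-\operatorname{med}F|\ge u)\le4e^{-u^2/(2K)}$, and hence
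\begin{equation}\label{eq:VAR}
\Var_\nu(F)\le8K,\qquad F\in\mathcal C_n.
\end{equation}

\begin{example}[Random walks on semisimple groups]\label{EX1}
Let $G$ be a compact connected semisimple Lie group. Riemannian distances on $G$ are bi-Lipschitz equivalent, so we may take $\dd$ bi-invariant. Let $X_{t+1}=X_t\xi_{t+1}$, where the $\xi_t$ are i.i.d.\ and their support generates a dense subgroup $G_0$. Using the same steps for two copies shows that the chain is non-expansive.

If the support lies in a coset of a closed normal subgroup, then the quotient is topologically generated by one element. It is then abelian, and hence trivial. So the walk converges weakly to Haar measure by Stromberg's theorem (see \cite[Theorem A]{Bor1}). Borda \cite[Corollary 2]{Bor2}, using a theorem of Varj\'u \cite{Var}, proved that weak convergence on such a group implies $r(t)=O(e^{-ct^{1/3}})$ for some $c>0$. Theorem~\ref{TM2} now gives Theorem~\ref{TM4}(i). No spectral gap is needed.

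Suppose that the support is finite and $y\notin xG_0$. Under any coupling of the walks from $x$ and $y$, the event $\{\dd(X_t,Y_t)\to0\}$ has probability zero. Indeed, on this event the steps eventually agree, so the distance is eventually constant and therefore zero. But the two walks live on disjoint cosets.\qed
\end{example}

\begin{example}[Random walks on tori]\label{EX2}
Consider the walk on $\R^d/\ZZ^d$ with equally likely steps $\pm\alpha_1,\dots,\pm\alpha_\ell$. It is non-expansive and preserves Haar measure $\pi$. We show that \emph{if $\ell>d$, then \eqref{eq:T} holds for almost every choice of the steps, and if $\ell\le d$, then it holds for none}.

Suppose that $\max_i\operatorname{dist}(\langle h,\alpha_i\rangle,\ZZ)\ge c|h|^{-\vartheta}$ for all $h\in\ZZ^d\setminus\{0\}$, where $\vartheta\ge d/\ell$. By \cite[Theorem 6]{Bor1}, $r(t)=O(t^{-1/(2\vartheta)})$. By the Borel--Cantelli lemma, almost every choice of steps satisfies this hypothesis for every $\vartheta>d/\ell$. So Theorem~\ref{TM2}(ii) applies when $\ell>d$.

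For arbitrary steps and $t\ge1$, Chebyshev's inequality shows that $\cP^t(0,\cdot)$ gives mass at least $3/4$ to a set of at most $(5\sqrt t)^\ell$ points. For small $c$, the $ct^{-\ell/(2d)}$-neighbourhood of this set has Haar measure at most $1/4$. Hence
$$\W(\cP^t(0,\cdot),\pi)\ge\tfrac12c\,t^{-\ell/(2d)}.$$
On the other hand, apply \eqref{eq:VAR} with $\nu=(\delta_0+\pi)/2$ to $F=\sum_tc_tf_t(x_t)$, where $|c|\le1$ and the $f_t$ are $1$-Lipschitz. Since $\Var_\nu(F)\ge(\PP_0^n(F)-\PP_\pi^n(F))^2/4$, optimizing over $c$ and the $f_t$ gives
$$\sum_t\W(\cP^t(0,\cdot),\pi)^2\le32K.$$
This is impossible when $\ell\le d$.

For $d=\ell=1$ and $\alpha_1=\sqrt2$ we may take $\vartheta=1$, which proves Theorem~\ref{TM3}(ii). The circle walk in \cite[Example 5.3]{SS} also has $d=\ell=1$. The lower bound above shows that the exponential rate stated there cannot hold, and that $\gamma=\infty$ for this walk.\qed
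\end{example}

\begin{example}[A summable rate is not enough]\label{EX3}
We prove Theorem~\ref{TM3}(i). In the chain below, a disagreement between two trajectories either is remembered for a long time or causes a long run of further disagreements. For $j\ge1$ put
$$g_j=2^j,\qquad L_j=\lceil2^jj^{3/2}\rceil,\qquad m_j=g_jL_j,\qquad\lambda_j=j^{-1/4}.$$
For $t\in\ZZ$, $j\ge1$ and $1\le l\le L_j$, let $\sigma_t\in\ZZ/2\ZZ$ and $\xi_t^{j,l}\in(\ZZ/2\ZZ)^{g_j^l}$ be independent and uniform. Put $\xi_t^{j,0}=\sigma_t$ and
$$X_t^j\df\bigl(\xi_s^{j,l}\colon0\le l\le L_j,\ t-2g_j\le s\le t\bigr).$$
Then $X_t=(X_t^j)_{j\ge1}$ is a stationary Markov chain on a product $\Sp$ of finite sets. One step shifts each window and appends fresh bits. The \emph{output} of level $j$ is the following function of $X_t^j$:
$$O^j(X_t)\df\Bigl(\xi_t^{j,l}-\bigl(\xi_{t-g_j-1}^{j,l-1},\dots,\xi_{t-2g_j}^{j,l-1}\bigr)\Bigr)_{1\le l\le L_j}.$$
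The compact product topology is generated by the metric
$$\dd(x,y)\df\frac12\max_j\lambda_j\one_{\{O^j(x)\ne O^j(y)\}}+\frac12\sum_jL_j^{-1}\one_{\{x^j\ne y^j\}}.$$

\emph{Convergence.} Given the current state, the next output of level $j$ is in bijection with the fresh bits $(\xi^{j,l}_{t+1})_{l\ge1}$. So two copies can be driven by the same $\sigma$'s and the same outputs. Under this coupling equal levels remain equal, and the chain is therefore non-expansive. Given $t\ge1$, use instead the same fresh bits on the levels with $2g_j<t$, and the same outputs on the others. At time $t$ all outputs agree, and so do all levels with $2g_j<t$. Thus
$$r(t)\le\sum_{j\colon2g_j\ge t}L_j^{-1}=O(t^{-1}\log^{-3/2}t).$$

\emph{The effect of one disagreement.} Let $\bx,\by$ lie in the support of $\PP_\pi^n$, and suppose that their $\sigma$'s differ at a time $s$ with $s+2m_j<n$. We claim that at least one of the following holds:
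\begin{itemize}
\item[(a)] $x_t^j\ne y_t^j$ for all $t\in[s,s+m_j]$;
\item[(b)] the outputs of level $j$ differ on an interval of $g_j$ consecutive times in $(s,s+2m_j]$.
\end{itemize}
Suppose that (b) fails, and put $s_0=s$. If the variables $\xi^{j,l-1}$ differ at time $s_{l-1}$, choose $s_l\in(s_{l-1}+g_j,s_{l-1}+2g_j]$ at which the outputs of level $j$ agree. The variables $\xi^{j,l}$ must then differ at time $s_l$. We can continue up to $l=L_j$. The states of level $j$ differ on each interval $[s_l,s_l+2g_j]$ with $l<L_j$, and these intervals cover $[s,s+m_j]$. This gives (a).

\emph{A Lipschitz function.} The \emph{blocks} of level $j$ are the intervals $I=[im_j,(i+1)m_j)$ with $i\ge0$ and $(i+3)m_j\le n$. Define
$$F_n\df\sum_j\lambda_jg_j\sum_{I\text{ of level }j}\operatorname{sign}\Bigl(\sum_{t\in I}(-1)^{\sigma_t}\Bigr).$$
For each block in which the $\sigma$'s of $\bx$ and $\by$ differ, choose a witness interval of type (a) or (b). It lies in $[im_j,(i+3)m_j)$. Let $N_j^{a}$ and $N_j^{b}$ count the blocks of level $j$ of each type. Each time belongs to at most three witnesses of level $j$, so
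$$g_jN_j^{a}\le3L_j^{-1}\sum_t\one_{\{x_t^j\ne y_t^j\}}.$$
For $v\in(0,1)$, let $E_v$ be the set of times at which the outputs differ on some level with $\lambda_j>v$. A maximal interval of $E_v$ of length $b$ can contain witnesses of type (b) and level $j$ only if $g_j\le b$, and then for at most $b/m_j+4$ blocks. Since $\sum_{g_j\le b}g_j(b/m_j+4)\le9b$, we get $\sum_{\lambda_j>v}g_jN_j^{b}\le9\,\#E_v$. Integrating over $v$ gives
$$\sum_j\lambda_jg_jN_j^{b}\le9\sum_t\max_j\lambda_j\one_{\{O^j(x_t)\ne O^j(y_t)\}}.$$
Altogether,
$$|F_n(\bx)-F_n(\by)|\le2\sum_j\lambda_jg_j(N_j^a+N_j^b)\le36\sum_t\dd(x_t,y_t).$$
By McShane's extension theorem, $F_n/(36\sqrt n)$ extends to a function in $\mathcal C_n$.

\emph{Its variance.} Let $Z_n=\sum_{t<n}(-1)^{\sigma_t}$. A sum of $m$ independent signs has mean absolute value at least $\sqrt{m/3}$. Therefore
$$\sqrt{n\Var_\pi(F_n)}\ge\EE_\pi[F_nZ_n]\ge\sum_j\lambda_jg_j\,(n/m_j-3)_+\sqrt{m_j/3}.$$
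The series $\sum_j\lambda_jg_j/\sqrt{m_j}$ has terms of order $1/j$, so it diverges. By Fatou's lemma, $\Var_\pi(F_n)/n\to\infty$, and \eqref{eq:VAR} fails.\qed
\end{example}

We turn to deterministic systems. Their orbits will be written as functions of auxiliary Markov chains, to which the following lemma applies.

\begin{lemma}\label{FAC}
Let $\pi$ be an invariant probability measure. Assume that for all $x\in\Sp$ and $g\ge2$ the chains started from $x$ and from $\pi$ have a coupling with
\begin{equation}\label{eq:C1}
\EE[\dd(X_t,Y_t)]\le Cg^{-4},\qquad g\le t<g^3.
\end{equation}
Let $U_t$ be Borel functions of the infinite trajectory, with values in a compact metric space $(M,\dd_M)$. Assume that for some $\lambda\in(0,1)$ and all $\bx,\by$ in a set of full stationary measure,
\begin{equation}\label{eq:C2}
\dd_M\bigl(U_t(\bx),U_t(\by)\bigr)\le C\sum_{k\ge0}\lambda^k\dd(x_{t+k},y_{t+k}).
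\end{equation}
Then the stationary law of $\mathbf U=(U_0,\dots,U_{n-1})$ satisfies \eqref{eq:CD} with a constant independent of $n$.
\end{lemma}

\begin{proof}
Glue two of the given couplings along the stationary chain. Since $w_t^2\le w_t$, we get $\beta(g)\le2C/g$, so Theorem~\ref{TM1} applies to the chain.

Let $A\subseteq M^n$ be Borel. Let $A'$ be a compact set of trajectories on which $\mathbf U\in A$ and \eqref{eq:C2} holds, and let $A_N'$ be its projection to $\Sp^N$. Convolution with $(C\lambda^k)_{k\ge0}$ has norm at most $C'=C/(1-\lambda)$ on $\ell^2$. Hence, for almost every $\bx$ and $N\ge n$,
$$\dd_T(\mathbf U(\bx),A)\le C'\dd_T\bigl((x_t)_{t<N},A'_N\bigr)+C'\sqrt n\,\lambda^{N-n}.$$
Apply \eqref{eq:CD} to $A_N'$ and let $N\to\infty$. Then take the supremum over $A'$, using inner regularity.
\end{proof}

\begin{example}[Toral automorphisms]\label{EX4}
Let $T$ be an ergodic automorphism of $\R^d/\ZZ^d$, so that no eigenvalue of $T$ is a root of unity. Write $\R^d=E^u\oplus E^{cs}$ for the splitting that corresponds to eigenvalues of modulus greater than $1$ and at most $1$. By Kronecker's theorem, $E^u\ne\{0\}$, and no non-zero integer vector is orthogonal to $E^u$. By Katznelson's lemma \cite[Lemma 3]{Kat}, the orthogonal projection of $h\in\ZZ^d\setminus\{0\}$ onto $E^u$ has norm at least $c|h|^{-d}$.

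Let $\zeta_t$ be i.i.d.\ and uniform on the ball of radius $1/8$ in $E^u$. Consider the autoregressive chain
$$X_{t+1}=TX_t+\zeta_{t+1}$$
on the torus. It preserves Haar measure $\pi$. The characteristic function of $\zeta_1$ is $O(1/|\cdot|)$ on $E^u$, so there is $\lambda<1$ such that
$$\bigl|\EE_x[e^{2\pi i\langle h,X_t\rangle}]\bigr|\le\bigl|\EE[e^{2\pi i\langle h,T^{t-1}\zeta_1\rangle}]\bigr|\le C\lambda^t|h|^d,\qquad h\ne0.$$
The smoothing inequality \cite[Proposition 3]{Bor1} then gives $r(t)\le C/R+C\lambda^tR^{2d}$ for every integer $R\ge1$. Hence $r(t)=O(e^{-ct})$.

Couple the chain from $x$ with the stationary chain $Y$, optimally for $\W$ at time $g-1$. Let $v=v^u+v^{cs}$ be a shortest representative of $X_{g-1}-Y_{g-1}$. Outside an event of conditional probability $O(|v|)$, the next noise variable of $Y$ can be taken equal to $\zeta_g+Tv^u$. From then on use the same noise. The difference at time $t\ge g$ is then $T^{t-g+1}v^{cs}$, which has norm $O(t^d|v|)$. This proves \eqref{eq:C1}.

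Finally, put $U_t\df X_t+\sum_{k\ge1}T^{-k}\zeta_{t+k}$. Then $U_{t+1}=TU_t$, and $U_0$ is uniform in the stationary chain. The ball of radius $1/8$ embeds isometrically in the torus, so $\zeta_{t+1}$ is a Lipschitz function of $(X_t,X_{t+1})$. This gives \eqref{eq:C2}, and Theorem~\ref{TM4}(ii) follows.\qed
\end{example}

\begin{example}[Anosov flows]\label{EX5}
Let $\varphi^t$ and $\mathfrak m$ be as in Theorem~\ref{TM4}(iii). We write $O(t^{-\infty})$ for a quantity that is $O(t^{-N})$ for every $N$.

\emph{Coding.} We use the following facts from \cite{Bow1} and \cite[Section 3]{BR}. There are finitely many disjoint closed rectangles, each in the interior of a smooth disc transversal to the flow. Code a point by the two-sided sequence $\omega$ of rectangles that its orbit crosses, and by the time $u$ since the last crossing. On a set $M_0$ of full measure, this identifies the flow with the suspension of a transitive subshift of finite type under a H\"older roof $\tau>0$. The measure $\mathfrak m$ becomes the normalized product of a H\"older Gibbs measure and Lebesgue measure. The point is a H\"older function of $\omega$ and a Lipschitz function of $u$. The boundaries of the rectangles lie in the union of two closed proper subsets of $M$, one forward invariant and one backward invariant.

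We need the following converse, for some $\kappa>0$ and all small $\varepsilon$:
\begin{itemize}
\item[($*$)] for $x\in M_0$ outside a set of measure $O(\varepsilon^\kappa)$, every $x'\in M_0$ within distance $\varepsilon$ of $x$ has a code within distance $O(\varepsilon^\kappa)$ of the code of $x$.
\end{itemize}
A point within distance $\eta$ of one of the two invariant sets avoids a fixed ball for a time $c\log(1/\eta)$, forward or backward. Its code then avoids a fixed word for a comparable number of symbols. By the Gibbs property, this has probability $O(\eta^{c'})$ for some $c'>0$. Now let $t_\varepsilon=c\log(1/\varepsilon)$, with $c$ so small that $\varepsilon$-close points stay $\sqrt\varepsilon$-close for $|t|\le t_\varepsilon$. Discard the points whose orbit comes within $C\sqrt\varepsilon$ of a boundary during this time. By a union bound over integer times, their measure is polynomially small in $\varepsilon$. Discard also the points within time $C\varepsilon$ of a crossing. For the remaining $x$, transversality shows that $x$ and $x'$ cross the same rectangles for a number of crossings proportional to $t_\varepsilon$ in both directions, and that $|u-u'|=O(\varepsilon)$. This proves ($*$).

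By Sinai's lemma \cite[Lemma 1.6]{Bow2}, $\tau$ is H\"older cohomologous to a function of the past $(\omega_i)_{i\le0}$. Averaging this function over sufficiently many backward shifts makes it positive, and we take the result as the new roof $\tau$. This moves the crossing times by a H\"older function of the code. Property ($*$) persists after we discard the points within time $C\varepsilon^\kappa$ of a new crossing.

If $f$ is a Lipschitz function of the code, put
$$f_\varepsilon(x)\df\inf_{x'\in M_0}\bigl\{f(x')+2\|f\|_\infty\dd_M(x,x')/\varepsilon\bigr\}.$$
Then $f_\varepsilon$ is $2\|f\|_\infty/\varepsilon$-Lipschitz on $M$ and $\|f_\varepsilon\|_\infty\le\|f\|_\infty$. By ($*$), $\|f-f_\varepsilon\|_{\mathrm{L}^1(\mathfrak m)}=O(\varepsilon^\kappa\|f\|_{\mathrm{Lip}})$. Taking $\varepsilon$ to be a power of $t$, we see that \eqref{eq:MIX} also holds for Lipschitz functions of the code.

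\emph{The Markov process.} Let $\Sp$ be the set of pairs $(\omega,u)$, where now $\omega=(\omega_i)_{i\le0}$ and $0\le u<\tau(\omega)$. The height $u$ grows at unit speed. At the roof it jumps to $0$, and a new symbol is appended according to the conditional probabilities of the Gibbs measure. This process is the projection of the suspension flow; let $\pi$ be the projection of $\mathfrak m$. Put
$$\dd\bigl((\omega,u),(\omega',u')\bigr)\df\min\bigl\{1,\ \theta^{\min\{i\ge0\colon\omega_{-i}\ne\omega'_{-i}\}}+|u-u'|\bigr\}.$$
Here $\theta<1$ is so close to $1$ that the roof, the conditional probabilities and the decoding map are Lipschitz. Let $\varrho(\omega,u)\df\min\{u,\tau(\omega)-u\}$. Then $\pi(\varrho\le\delta)=O(\delta)$. By the Gibbs property, every ball of small radius $\varepsilon$ has $\pi$-measure at least $\varepsilon^{C}$.

Two copies started at distance $\varepsilon<1$ can be made to append the same symbols forever, with probability $1-O(\varepsilon)$. On that event all their corresponding jump times differ by $O(\varepsilon)$. So at every time $t$,
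\begin{equation}\label{eq:ALT}
\dd(X_t,Y_t)\le C\varepsilon\qquad\text{or}\qquad\max\{\varrho(X_t),\varrho(Y_t)\}\le C\varepsilon.
\end{equation}

Let $f$ be $L$-Lipschitz with $|f|\le L\varrho$. By \eqref{eq:ALT}, $\cP^tf$ is $CL$-Lipschitz, uniformly in $t$. Hence
$$\|\cP^tf-\pi(f)\|_{\mathrm{L}^2(\pi)}^2=\Cov_\pi\bigl(\cP^tf(X_0),f(X_t)\bigr)=L^2O(t^{-\infty}).$$
The Lipschitz bound and the lower bound on the measure of balls improve this to $\|\cP^tf-\pi(f)\|_\infty=L\,O(t^{-\infty})$. For a general $1$-Lipschitz $f$ with $|f|\le1$, apply this estimate to $\chi=\min\{1,\varrho/\delta\}$ and to $f\chi$. Since $|f-f\chi|\le1-\chi$, we get $r(t)\le C\delta+\delta^{-1}O(t^{-\infty})$ for all $\delta\in(0,1)$. Thus $r(t)=O(t^{-\infty})$.

Now couple the process from $x$ with the stationary process $Y$, optimally for $\W$ at time $s$, and then couple the symbols as above. For all $t\ge s$ and $\delta\in(0,1)$, \eqref{eq:ALT} gives
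$$\EE[\dd(X_t,Y_t)]\le r(s)/\delta+C\delta+\pi(\varrho\le C\delta).$$
With $\delta=\sqrt{r(s)}$, this proves \eqref{eq:C1} for the skeleton chain $\{X_{kh}\}_{k\in\ZZ_+}$, for any fixed $h>0$.

\emph{Back to the manifold.} Choose $h<\min\tau$ with $1/h$ an integer, so that there is at most one jump per step. The trajectory of the skeleton determines the two-sided code. It therefore determines a point $U_0\sim\mathfrak m$ and its orbit $U_k=\varphi^{kh}U_0$.

Put $\delta_0=\min\{1,\min\tau\}/2$. Given two trajectories $\bx,\by$ of the skeleton, let $l\le\infty$ be the first index with $\dd(x_l,y_l)\ge\delta_0$. Before $l$, they jump in the same steps and append the same symbols. So at least $cl-C$ future symbols agree. Hence, for some $\lambda<1$,
$$\dd_M\bigl(U_0(\bx),U_0(\by)\bigr)\le C\dd(x_0,y_0)+C\lambda^l\le C'\sum_{k\ge0}\lambda^k\dd(x_k,y_k).$$
By shift invariance this is \eqref{eq:C2}. Lemma~\ref{FAC} gives \eqref{eq:CD} for the orbits of $\varphi^h$. Keeping only the integer times proves Theorem~\ref{TM4}(iii).\qed
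\end{example}

\begin{thebibliography}{CCKR07}

\bibitem[BCC02]{BCC} L.~Bertini, N.~Cancrini and F.~Cesi, \emph{The spectral gap for a Glauber-type dynamics in a continuous gas}, Ann. Inst. H. Poincar\'e Probab. Statist. 38 (2002).

\bibitem[BS78]{BS} D.~P.~Bertsekas and S.~E.~Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press, 1978.

\bibitem[Bor21a]{Bor1} B.~Borda, \emph{Equidistribution of random walks on compact groups II. The Wasserstein metric}, Bernoulli 27 (2021). Numbering as in arXiv:2004.14089.

\bibitem[Bor21b]{Bor2} B.~Borda, \emph{Berry--Esseen smoothing inequality for the Wasserstein metric on compact Lie groups}, J. Fourier Anal. Appl. 27 (2021). Numbering as in arXiv:2005.04925.

\bibitem[Bow73]{Bow1} R.~Bowen, \emph{Symbolic dynamics for hyperbolic flows}, Amer. J. Math. 95 (1973).

\bibitem[Bow75]{Bow2} R.~Bowen, \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}, Lecture Notes in Math. 470, Springer, 1975.

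\bibitem[BR75]{BR} R.~Bowen and D.~Ruelle, \emph{The ergodic theory of Axiom A flows}, Invent. Math. 29 (1975).

\bibitem[CCKR07]{CCKR} J.-R.~Chazottes, P.~Collet, C.~K\"ulske and F.~Redig, \emph{Concentration inequalities for random fields via coupling}, Probab. Theory Related Fields 137 (2007).

\bibitem[CG12]{CG} J.-R.~Chazottes and S.~Gou\"ezel, \emph{Optimal concentration inequalities for dynamical systems}, Comm. Math. Phys. 316 (2012).

\bibitem[CGSS23]{CGSS} H.~Chen, A.~Gupta, Y.~Sun and N.~Shroff, \emph{Hoeffding's inequality for Markov chains under generalized concentrability condition}, arXiv:2310.02941.

\bibitem[DGW04]{DGW} H.~Djellout, A.~Guillin and L.~Wu, \emph{Transportation cost-information inequalities and applications to random dynamical systems and diffusions}, Ann. Probab. 32 (2004).

\bibitem[GRST17]{GRST} N.~Gozlan, C.~Roberto, P.-M.~Samson and P.~Tetali, \emph{Kantorovich duality for general transport costs and applications}, J. Funct. Anal. 273 (2017).

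\bibitem[JO10]{JO} A.~Joulin and Y.~Ollivier, \emph{Curvature, concentration and error estimates for Markov chain Monte Carlo}, Ann. Probab. 38 (2010).

\bibitem[Kat71]{Kat} Y.~Katznelson, \emph{Ergodic automorphisms of $T^n$ are Bernoulli shifts}, Israel J. Math. 10 (1971).

\bibitem[Liv04]{Liv} C.~Liverani, \emph{On contact Anosov flows}, Ann. of Math. 159 (2004).

\bibitem[Mar96]{Mar} K.~Marton, \emph{A measure concentration inequality for contracting Markov chains}, Geom. Funct. Anal. 6 (1996).

\bibitem[Pau15]{Pau} D.~Paulin, \emph{Concentration inequalities for Markov chains by Marton couplings and spectral methods}, Electron. J. Probab. 20 (2015).

\bibitem[PUW07]{PUW} M.~Peligrad, S.~Utev and W.~B.~Wu, \emph{A maximal $\mathbb L_p$-inequality for stationary sequences and its applications}, Proc. Amer. Math. Soc. 135 (2007).

\bibitem[Rio00]{Rio} E.~Rio, \emph{In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes}, C. R. Acad. Sci. Paris S\'er. I Math. 330 (2000).

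\bibitem[Sam00]{Sam} P.-M.~Samson, \emph{Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes}, Ann. Probab. 28 (2000).

\bibitem[S\v S21]{SS} N.~Sandri\'c and S.~\v Sebek, \emph{Hoeffding's inequality for non-irreducible Markov models}, arXiv:2111.14233.

\bibitem[Tal95]{Tal} M.~Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. Inst. Hautes \'Etudes Sci. 81 (1995).

\bibitem[TZ23]{TZ} M.~Tsujii and Z.~Zhang, \emph{Smooth mixing Anosov flows in dimension three are exponentially mixing}, Ann. of Math. 197 (2023).

\bibitem[Var13]{Var} P.~P.~Varj\'u, \emph{Random walks in compact groups}, Doc. Math. 18 (2013).

\bibitem[Vil09]{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\end{thebibliography}

\end{document}
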